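\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.25cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathbb A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Res}{Res}

\title{Counting the Waring decompositions of ternary forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

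\begin{document}
\maketitle

\begin{abstract}
We determine the number of minimal Waring decompositions of a general ternary form, in every degree where this number is finite, and the degree of every secant variety of every Veronese surface. Both are given by one formula with non-negative terms. In degree $d=5,7,8,10,11,13,14$ a general form has $1$, $5$, $16$, $320$, $2016$, $158697$, $1991856$ decompositions, and the number grows as $2^{d^2/6+O(d)}$.

The proof degenerates the decomposition problem into a chain of problems on binary forms. The main step shows that no solution is lost in the limit. It rests on a sharp bound, obtained from Hankel matrices of rational functions, for the dimension of the set of limits of decompositions with diverging weights.

As a consequence, we obtain initial points for Newton continuation at the generic rank, with exactly one path for each decomposition.

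\medskip
\noindent\emph{Keywords:} symmetric tensor decomposition, ternary forms, secant variety, Veronese surface, Hankel matrix, homotopy continuation.

\noindent\emph{MSC:} 14N07, 14N10, 15A69, 65H14.
\end{abstract}

\section{Introduction}

A complex symmetric tensor of order $d$ and dimension $3$ is the same as a ternary form $\mathbf p$ of degree $d$. These forms make up a vector space of dimension $N_d=\binom{d+2}{2}$. A Waring decomposition of length $r$ is an expression
\begin{equation}\label{waring}
\mathbf p=l_1^d+\dots+l_r^d
\end{equation}
with linear forms $l_i$. Two decompositions are identified when they have the same summands $l_i^d$ up to order. Let $\Sigma_r$ be the set of forms \eqref{waring}. Its closure $\overline\Sigma_r$ is the cone over a secant variety of the Veronese surface. By the Alexander--Hirschowitz theorem \cite{AH}, it has dimension $\min(3r,N_d)$ unless $(d,r)=(2,2)$ or $(4,5)$.

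For $3r\le N_d$, let $\delta(d,r)$ be the number of decompositions of length $r$ whose sum lies in a given general affine subspace of codimension $3r$. This number answers two classical questions.
\begin{itemize}
\item If $3r=N_d$, then $\delta(d,r)$ is the number of decompositions of length $r$ of a general form. Such an $r$ exists when $3\nmid d$, and it is the generic rank for $d\ne2,4$.
\item If $3r<N_d$, a general element of $\overline\Sigma_r$ has one decomposition, except for $(d,r)=(6,9)$, where it has two \cite{COV}. So $\delta(d,r)=\deg\overline\Sigma_r$, except that $\delta(6,9)=2\deg\overline\Sigma_9$.
\end{itemize}

The first question goes back to Hilbert, who found that a general quintic has a unique decomposition. Dixon and Stuart \cite{DS} found $5$ decompositions for septics, and Ranestad and Schreyer \cite{RS} found $16$ for octics. The values $320$ and $2016$ for $d=10,11$ come from numerical monodromy computations \cite{HOOS}. Beyond degree $5$ the decomposition is never unique \cite{Me}; see \cite{GM} for any number of variables. To our knowledge, neither a formula nor the order of growth was known.

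For the second question, Ellingsrud and Str\o mme \cite{ES} computed degrees for $r\le8$ on the Hilbert scheme of points. When $r\le d+1$, the degree is a Segre number, given by a formula conjectured by Lehn \cite{Le} and proved in \cite{MOP,Vo}. From $r=d+2$ on, some sets of $r$ points fail to impose independent conditions in degree $d$, and the Segre number contains excess contributions. This leaves out almost all ranks, since $r$ ranges up to about $d^2/6$. Toric degenerations give lower bounds, which are known to be exact in special cases \cite{SS,CDM,Po}.

These numbers also matter for computation. Khouja, Khalil and Mourrain \cite{KKM} minimize the distance from $\mathbf p$ to $\Sigma_r$ by Riemannian Newton methods. For $3r=N_d$ and general $\mathbf p$, the number $\delta(d,r)$ counts, up to order, the zeros of their objective function on the product of Veronese manifolds. Their initial point, computed from a pencil of Hankel matrices, is available only well below the generic rank, and they leave initial points for higher rank as future work. Their convergence result also assumes that the iterates stay away from degenerate tensors, near which the weights can diverge. Diverging weights are the main obstacle to counting as well.

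\subsection{Contributions}

We compute $\delta(d,r)$ for all $d$ and $r$. Square brackets denote the coefficient of a monomial.

\begin{theorem}\label{main}
Let $d\ge1$ and $0\le3r\le N_d$. Call a sequence $(r_0,\dots,r_{d-1})$ of non-negative integers \emph{admissible} if its sum is $r$ and
\[
c_j:=j+1-r_{j-1}-r_j\ge0\qquad(0\le j\le d),
\]
where $r_{-1}=r_d=0$. Then, with $h_{-1}=h_d=0$,
\begin{equation}\label{formula}
\delta(d,r)=\sum_{(r_j)\ \mathrm{admissible}}
\big[h_0^{r_0}\cdots h_{d-1}^{r_{d-1}}\big]\ \prod_{j=0}^{d}(1+h_{j-1}+h_j)^{c_j}.
\end{equation}
\end{theorem}

\begin{corollary}\label{perfect}
Let $3r=N_d$. The number of Waring decompositions of length $r$ of a general ternary form of degree $d$ is
\begin{equation}\label{binomial}
\delta(d,r)=\sum\ \prod_{j=1}^{d-1}\binom{\beta_{j-1}+\alpha_j}{\alpha_j}.
\end{equation}
The sum is over the non-negative integers $\alpha_0,\beta_0,\dots,\alpha_{d-1},\beta_{d-1}$ such that
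\[
\alpha_{j-1}+2\beta_{j-1}+2\alpha_j+\beta_j=j+1\qquad(0\le j\le d),
\]
where the terms of index $-1$ and $d$ are zero. Moreover $\delta(d,r)=2^{d^2/6+O(d)}$.
\end{corollary}

Each term of \eqref{formula} is the B\'ezout number of a multilinear system. For $3r=N_d$, we show that the solutions of these systems are the initial points of explicit homotopies, which reach every decomposition of a general form exactly once (Proposition \ref{start}).

The degeneration that we use is a non-linear form of the differential Horace method of \cite{AH}. The resulting recursion is analogous to that of Caporaso and Harris for nodal curves \cite{CH}, and \eqref{formula} to the floor diagram formula \cite{BM}. That such a degeneration gives a lower bound is the principle behind \cite{SS,CDM,Po}. The new point is that this bound is exact for all $d$ and $r$.

\subsection{Outline}

Section \ref{prelim} fixes the notation and gives two lemmas on Hankel matrices. Section \ref{diverge} bounds the dimension of the set of limits of diverging decompositions. Section \ref{count} proves Theorem \ref{main}. Section \ref{examples} describes the initial points and gives examples, and Section \ref{conclusion} concludes. Two elementary estimates are proved in Appendix \ref{details}.

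\section{Notation and preliminaries}\label{prelim}

By apolarity, we identify the forms of degree $d$ in $X_0,X_1,X_2$ with the elements of $V_d=(\C[x,y]_{\le d})^*$. The power $(X_0+x_iX_1+y_iX_2)^d$ becomes the evaluation $\ev_{x_i,y_i}$, and a decomposition reads $T=\sum_iw_i\ev_{x_i,y_i}$. Decompositions with a point at infinity depend on fewer than $3r$ parameters, so they do not contribute to $\delta(d,r)$. Similarly, $B_d=(\C[x]_{\le d})^*$ is the space of binary forms.

For a morphism $\psi$ from an irreducible variety, the cycle $[\psi]$ is $\deg\psi$ times the closure of the image if $\psi$ is generically finite, and is $0$ otherwise. A cycle in $V_d\times\PP^a$ which is invariant under scaling of $V_d$ has a class in the equivariant Chow ring $\mathbb Z[t,h]/(h^{a+1})$, also called its multidegree \cite{EG,Fu}. A cone in $V_d$ of codimension $e$ and degree $\delta$ has class $\delta t^e$. Classes are constant in flat families over $\A^1$, and the push-forward along $\PP^a$ takes the coefficient of $h^a$.

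Limits are handled with valuations. Let $\Bbbk\supset\C$ be an algebraically closed field, let $R=\Bbbk[[\pi]]$, and let $K$ be its fraction field, with absolute value $|\cdot|$. We extend $|\cdot|$ to $K(x)$ by the Gauss norm: the norm of a polynomial is the largest norm of a coefficient. The valuation ring $\cR\subset K(x)$ contains $\Bbbk(x)$, which is also its residue field. Elements of norm at most $1$ are called \emph{integral}, and a bar denotes their reduction modulo $\pi$. For a family of elements of $\Bbbk$, $\trdeg$ is the transcendence degree over $\C$ of the field they generate. A $\Bbbk$-point of a complex variety of dimension $m$ has $\trdeg\le m$.

\begin{definition}
The Hankel matrix of a sequence $\varphi=(\varphi_0,\dots,\varphi_c)$ is
\[
H(\varphi)=(\varphi_{i+j})_{0\le i\le\lfloor c/2\rfloor,\ 0\le j\le\lceil c/2\rceil}.
\]
If the $\varphi_k$ are Laurent series in $z$, the \emph{McMillan degree} $\mc(\varphi)$ is the largest pole order of a minor of $H(\varphi)$, the empty minor being $1$.
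\end{definition}

Equivalently, $\mc(\varphi)$ is the sum of the pole orders of the diagonal entries in the Smith form of $H(\varphi)$. It depends only on the polar part of $\varphi$. Put $\varphi'=(\varphi_1,\dots,\varphi_c)$. As $H(\varphi')$ is a submatrix of $H(\varphi)$, we have $\mc(\varphi')\le\mc(\varphi)$.

\begin{lemma}\label{polar}
The polar parts $\varphi$ with $\mc(\varphi)\le\ell$ and $\mc(\varphi')\le\ell'$ form a complex variety of dimension at most $\ell+\ell'$. In particular, those with $\mc(\varphi)\le\ell$ form a variety of dimension at most $2\ell$.
\end{lemma}

\begin{proof}
The entries have pole order at most $\ell$, and the conditions are polynomial in their coefficients. For $m\ge1$, let $\rho_m$ (resp.\ $\rho'_m$) be the number of Smith entries of $H(\varphi)$ (resp.\ $H(\varphi')$) with pole order at least $m$. Then $\sum\rho_m\le\ell$ and $\sum\rho'_m\le\ell'$. We stratify by these numbers and bound the tangent space of a stratum at $\varphi$.

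Polar parts of matrices with given numbers $\rho_m$ form one orbit under multiplication on both sides by invertible matrices over $\C[[z]]$. Hence a tangent vector $\psi$ satisfies
\[
H(\psi)=A\,H(\varphi)+H(\varphi)\,B+C
\]
with $A,B,C$ matrices over $\C[[z]]$. Take Smith bases for $H(\varphi)$, and on each side discard the $\rho_m$ vectors which belong to poles of order at least $m$. For the remaining vectors $u,v$, the series $u^tH(\psi)v$ has pole order less than $m$. Their values at $z=0$ span subspaces $U_1\subset\C[y]_{\le\lfloor c/2\rfloor}$ and $U_2\subset\C[y]_{\le\lceil c/2\rceil}$ of codimension $\rho_m$.

Suppose that $\psi$ has pole order at most $m$. Its coefficient of $z^{-m}$, viewed as a linear form on $\C[y]_{\le c}$, then vanishes on the span $U_1U_2$ of the products. This span has codimension at most $2\rho_m$. Indeed, if both spaces are non-zero, comparing degrees gives $\dim U_1U_2\ge\dim U_1+\dim U_2-1$, and otherwise $c+1\le2\rho_m$.

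The same argument for $\varphi'$ puts this coefficient in a space of dimension at most $2\rho'_m+1$. So the filtration of the tangent space by pole order has graded pieces of dimension at most $\min(2\rho_m,2\rho'_m+1)\le\rho_m+\rho'_m$. We conclude by summing over $m$.
\end{proof}

\begin{lemma}\label{denom}
Let $x_1,\dots,x_s\in R$, $q=\prod_i(x-x_i)$ and $f_k=\sum_iw_{i,k}/(x-x_i)$ for $0\le k\le c$, with $w_{i,k}\in K$. Assume that each $H(w_{i,0},\dots,w_{i,c})$ has rank at most one.
\begin{enumerate}
\item $|f_k|$ is the largest norm of the coefficients $\sum_iw_{i,k}x_i^m$ of its expansion at infinity.
\item For every minor $\Delta$ of $H(f_0,\dots,f_c)$, the product $q\Delta$ is a polynomial. Hence, if $\lambda\in K^*$ and $|\Delta|\le|\lambda|$, then $\bar q\cdot\overline{\Delta/\lambda}$ is a polynomial.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds because $q$ is a unit in $R((1/x))$. For the second, write $H(f)$ as a sum of $s$ matrices of rank at most one. In the expansion of a minor, each of them is used at most once.
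\end{proof}

\section{The set of limits of diverging decompositions}\label{diverge}

In this section $d\ge0$, $x_i,y_i\in R$ and $w_i\in K$ for $1\le i\le s$. We put
\[
T=\sum_{i=1}^sw_i\ev_{x_i,y_i}\in V_d\otimes K,\qquad q=\prod_{i=1}^s(x-x_i),\qquad
f_k=\sum_{i=1}^s\frac{w_iy_i^k}{x-x_i}\quad(0\le k\le d).
\]

\begin{proposition}\label{proper}
Assume that $3s\le N_{d+1}$, that $T$ is integral, and that $|f_0|=\max_k|f_k|>1$. Then $\trdeg\bar T\le3s-d-3$.
\end{proposition}

The bound is attained for $d\ge3$ by $s=d+2$ points tending to a line, with weights of order $\pi^{-1}$. The limits are the functionals which vanish on the multiples of the square of a linear polynomial, and they depend on $2d+3$ parameters. We will need the exact constant.

The proof finds a curve $g=0$ which absorbs many points, so that $\bar T(g^2\,\cdot)$ depends on few parameters. It is a valuative counterpart of the fact that a small dependent set of points in the plane has many points on a curve of low degree \cite{EP}.

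We keep the assumptions of the proposition. Let $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$. Let $f$ be the $K(x)$-linear form on $K(x)[y]_{\le d}$ with $f(y^k)=f_k$. For $0\le j\le d$, put
\[
J_j=\{P\in\cR[y]_{\le j}\mid f(P\,\cR[y]_{\le d-j})\subset\cR\},
\]
and let $\rho_j$ be the codimension of its reduction $\bar J_j$ in $\Bbbk(x)[y]_{\le j}$. Then $\rho_j$ is the number of non-integral entries in the Smith form over $\cR$ of $(f_{i+i'})_{i\le j,\,i'\le d-j}$. In particular $\rho_j=\rho_{d-j}$. We write $\rho=\rho_{d_1}=\rho_{d_2}\ge1$ and $e=d-2\rho+2\ge0$.

\begin{lemma}\label{curve}
If $e>0$, there is a polynomial $g\in\Bbbk[x,y]\cap\bar J_\rho$, with no non-constant factor in $\Bbbk[x]$ and of total degree $\nu\ge1$, such that $\bar J_{d_i}=g\,\Bbbk(x)[y]_{\le d_i-\rho}$ for $i=1,2$.
\end{lemma}

\begin{proof}
Since $e>0$, we have $\bar J_{d_2}\ne0$. Let $m\le d_2$ be minimal with $\bar J_m\ne0$. We have $m\ge1$, as $f$ is not integral. Since $\bar J_{j+1}\supset\bar J_j+y\bar J_j$, the sequence $\rho_j$ is non-increasing for $j\ge m$. Thus
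\[
m\ge\rho_m\ge\dots\ge\rho_{d+1-m}=\rho_{m-1}=m,
\]
and so $m=\rho$. Take $0\ne g\in\bar J_\rho$, scaled to be a primitive polynomial over $\Bbbk[x]$. Its multiples fill $\bar J_{d_i}$ for reasons of dimension.

If $g$ were constant, a lift $\tilde g\in J_\rho$ would satisfy $|f(\tilde g)|=|f_0|>1$, because $|f_0|=\max|f_k|$. This contradicts the definition of $J_\rho$.
\end{proof}

We now work on the projective line over $\Bbbk$ with coordinate $x$. Let $\cE_j=\bigoplus_{k=0}^j\cO(-k)$, and $\cE_{-1}=0$. We identify its rational sections with $\Bbbk(x)[y]_{\le j}$, taking the frame $(y^k)$ on $\A^1$ and the frame $((y/x)^k)$ at infinity. Then $H^0(\cE_j(m))$ consists of the polynomials of degree at most $j$ in $y$ and of total degree at most $m$. The polynomial $g$ is a nowhere vanishing section of $\cE_\rho(\nu)$. Therefore
\[
\cQ_i=\cE_{d_i}\big/g\,\cE_{d_i-\rho}(-\nu)
\]
is a vector bundle of rank $\rho$ and degree $-\rho d_i+\binom\rho2+\nu(d_i-\rho+1)$. If $e=0$, then $\bar J_{d_i}=0$, and we take $\cQ_i=\cE_{d_i}$ and $\nu=0$. The formulas for the rank and the degree still hold.

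At infinity we replace $f$ by the linear form $f^\infty$ defined by
\begin{equation}\label{finf}
f(y^k)-f^\infty(y^k)=\sum_{m=0}^{d-k}T(x^my^k)\,x^{-m-1}.
\end{equation}
The difference is integral. So $f^\infty$ has the same modules $J_j$ as $f$, and its non-integral Smith entries have the same norms. Moreover
\begin{equation}\label{chart}
x^{d+2}f^\infty\big((y/x)^k\big)=\sum_i\frac{w_i\,x_i^{d+1-k}y_i^k}{1-x_i/x}.
\end{equation}

If $e>0$, fix a lift $\tilde g\in J_\rho$ of $g$. For $P\in\Bbbk(x)[y]_{\le d-2\rho}$, put
\[
\Phi(P)=\overline{f(\tilde g^2P)},\qquad\Phi^\infty(P)=\overline{f^\infty(\tilde g^2P)}.
\]
For $\xi\in\Bbbk$, let $\varphi^\xi$ be the sequence $(\Phi(y^k))_{k\le d-2\rho}$, expanded at $\xi$. Let $\varphi^\infty$ be the sequence $\big(x^{d+2-2\nu}\Phi^\infty((y/x)^k)\big)_{k\le d-2\rho}$, expanded in $1/x$.

\begin{lemma}\label{cost}
Let $c=\rho(\rho+1)+\nu e$. Then $c\le s$, $e>0$, and $\sum_{\xi\in\PP^1}\mc(\varphi^\xi)\le s-c$.
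\end{lemma}

\begin{proof}
Choose $\lambda\in K$ whose norm is that of the product of the $\rho$ non-integral Smith entries of $H(f)$. All minors of $H(f)$ and $H(f^\infty)$ have norm at most $|\lambda|$. Those of size less than $\rho$ have norm less than $|\lambda|$.

Fix $\xi\in\PP^1$. Put $(F,q_\xi)=(f,q)$ if $\xi\ne\infty$, and $(F,q_\xi)=(x^{d+2}f^\infty,x^{-s}q)$ if $\xi=\infty$. For $P_i\in\cR[y]_{\le d_1}$ and $P'_i\in\cR[y]_{\le d_2}$, let
\[
D(P_1,\dots,P_m;P'_1,\dots,P'_m)=\overline{\lambda^{-1}\det\big(F(P_iP'_j)\big)}\in\Bbbk(x).
\]
This depends only on the reductions of the arguments. We apply Lemma \ref{denom}, and at infinity the same argument to \eqref{chart} in the coordinate $1/x$. By multilinearity,
\begin{equation}\label{regular}
\bar q_\xi\,D\ \text{ is regular at $\xi$ whenever the arguments are local sections of $\cE_{d_1}$, $\cE_{d_2}$ at $\xi$.}
\end{equation}

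Take first $m=\rho$. The Smith form shows that $D$ is not identically zero, and that it vanishes when an argument lies in $\bar J_{d_1}$ or $\bar J_{d_2}$. Adding an integral form to $F$ does not change $D$, since the smaller minors have norm less than $|\lambda|$. So the two charts define one non-zero rational section $\theta$ of the line bundle
\[
(\det\cQ_1)^{-1}\otimes(\det\cQ_2)^{-1}\otimes\cO(-\rho(d+2)),
\]
whose degree is $-c$. View $\bar q$ as a section of $\cO(s)$. By \eqref{regular}, $\bar q\theta$ is a regular non-zero section of a line bundle of degree $s-c$. Thus $c\le s$.

If $e=0$, this gives $(d+2)(d+4)/4\le s\le(d+2)(d+3)/6$, which is impossible. So $e>0$.

Now take $m>\rho$. On each side, let the first $\rho$ arguments be local sections at $\xi$ which give a frame of $\cQ_i$. Let the others be $g$ times some elements of the standard frame of $\cE_{d_i-\rho}(-\nu)$ at $\xi$. We may replace $g$ by $\tilde g$. Then all entries of the matrix outside its upper left $\rho\times\rho$ block are integral. In the expansion of the determinant, the terms which involve a proper minor of that block vanish after division by $\lambda$ and reduction. What remains is $\theta$, in a local frame, times a minor of $H(\varphi^\xi)$.

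Every minor of $H(\varphi^\xi)$ arises in this way. So \eqref{regular} gives $\mc(\varphi^\xi)\le\ord_\xi(\bar q\theta)$, and these orders add up to $s-c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proper}]
Let $U=H^0(\cE_{d-2\rho}(d-2\nu))$. For $P\in U$, the polynomial $g^2P$ has degree at most $d$. By \eqref{finf}, $\bar T(g^2P)$ is the coefficient of $x^{-1}$ in the Laurent polynomial $\Phi(P)-\Phi^\infty(P)$. The residue theorem gives
\[
\bar T(g^2P)=\sum_{\xi\in\Bbbk}\Res_\xi\Phi(P)\,dx+\Res_\infty\Phi^\infty(P)\,dx .
\]
The term at $\xi$ depends only on $P$, on $\xi$ and on the polar part of $\varphi^\xi$. At infinity this holds because $\deg P\le d-2\nu$.

Only the points with $\mc(\varphi^\xi)\ge1$ contribute. By Lemma \ref{polar}, such a point and its polar part have transcendence degree at most $1+2\mc(\varphi^\xi)\le3\mc(\varphi^\xi)$. By Lemma \ref{cost}, the linear form $P\mapsto\bar T(g^2P)$ on $U$ therefore has $\trdeg\le3(s-c)$.

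We may normalize one coefficient of $g$ to be $1$. Then $\bar T$ is a rational function of $g$, of this linear form, and of $N_d-\dim U$ further coordinates. Hence
\begin{equation}\label{dimcount}
\trdeg\bar T\le3(s-c)+\big(h^0(\cE_\rho(\nu))-1\big)+(N_d-\dim U).
\end{equation}
We check in Appendix \ref{arith} that the right-hand side is at most $3s-d-3$.
\end{proof}

\section{Counting the decompositions}\label{count}

\subsection{Decompositions with points on a line}

We consider decompositions with $s$ free points and $a$ points on the line $y=0$, and we record the positions of the latter. Regard $\PP^a$ as the space of divisors of degree $a$ on this line. Define $\Psi_{d,s,a}:\A^{3s+2a}\to V_d\times\PP^a$ by
\[
\big((w_i,x_i,y_i)_{i\le s},(w'_j,x'_j)_{j\le a}\big)\longmapsto
\Big(\sum_iw_i\ev_{x_i,y_i}+\sum_jw'_j\ev_{x'_j,0},\ \ Q=\prod_j(x-x'_j)\Big).
\]
Let $\omega_{d,s,a}(t,h)$ be the class of $[\Psi_{d,s,a}]/(s!\,a!)$. Then $\omega_{d,r,0}=\delta(d,r)\,t^{N_d-3r}$.

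For $d=0$, the map is generically finite only if $s=0$ and $a\le1$. We get $\omega_{0,0,0}=t$ and $\omega_{0,0,1}=1$, and the other classes are zero.

\begin{proposition}\label{recursion}
For $d\ge1$ and $s,a\ge0$,
\[
\omega_{d,s,a}(t,h)=\sum_{\substack{0\le b\le s\\ a+b\le d+1}}[h'^{\,b}]\ (t+h'+h)^{d+1-a-b}\ \omega_{d-1,s-b,b}(t,h').
\]
\end{proposition}

The proof occupies the next two subsections.

\subsection{The degeneration}

We identify $V_d$ with $B_d\times V_{d-1}$ by $T\mapsto(T^0,T')$. Here $T^0$ is the restriction of $T$ to $\C[x]_{\le d}$, and $T'=T(y\,\cdot)$. We multiply $T^0$ by a parameter $\tau$ and let $\tau$ tend to $0$.

Let $\cX$ be the affine variety with coordinates $\tau$, $(x_i,y_i,u_i,v_i)_{i\le s}$, $(x'_j,u'_j)_{j\le a}$ and equations
\[
u_iy_i=\tau v_i\qquad(1\le i\le s).
\]
It is irreducible, of dimension $3s+2a+1$. Let $\Xi=(T^0,T',Q,\tau):\cX\to V_d\times\PP^a\times\A^1$, where
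\[
T^0=\sum_iu_i\ev_{x_i}+\sum_ju'_j\ev_{x'_j}\in B_d,\qquad T'=\sum_iv_i\ev_{x_i,y_i}\in V_{d-1}.
\]
For $\tau\ne0$, put $w_i=u_i/\tau$ and $w'_j=u'_j/\tau$. This identifies $\Xi$ with $\Psi_{d,s,a}$ followed by the scaling of $T^0$ by $\tau$.

The fiber $\tau=0$ has one component $X_I$ for each subset $I\subset\{1,\dots,s\}$. It is given by $y_i=0$ for $i\in I$ and $u_i=0$ for $i\notin I$. The local ring of $\cX$ along $X_I$ is a discrete valuation ring with uniformizer $\tau$.

\begin{lemma}\label{component}
Let $|I|=b$. If $a+b>d+1$, then $[\Xi|_{X_I}]=0$. Otherwise its class is
\[
(s-b)!\,b!\,a!\ [h'^{\,b}]\,(t+h'+h)^{d+1-a-b}\,\omega_{d-1,s-b,b}(t,h').
\]
\end{lemma}

\begin{proof}
Put $Q'=\prod_{i\in I}(x-x_i)\in\PP^b$. On $X_I$, the map $(T',Q')$ is $\Psi_{d-1,s-b,b}$. The form $T^0$ is an arbitrary combination of the evaluations at the $a+b$ roots of $QQ'$, with coefficients that occur nowhere else. If $a+b>d+1$, these coefficients are not determined by $T^0$, so the map is not generically finite.

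Otherwise, when the roots are distinct, these combinations are the solutions of
\[
T^0(QQ'x^m)=0\qquad(0\le m\le d-a-b).
\]
For all $(Q',Q)\in\PP^b\times\PP^a$, these are $d+1-a-b$ independent linear conditions on $T^0$. Each has class $t+h'+h$. So the cycle of the map $(T^0,T',Q',Q)$ has class
\[
(s-b)!\,b!\,a!\,(t+h'+h)^{d+1-a-b}\,\omega_{d-1,s-b,b}(t,h').
\]
It remains to push forward along $\PP^b$.
\end{proof}

There are $\binom sb$ subsets of size $b$. Proposition \ref{recursion} is thus a consequence of the next lemma.

\subsection{No decomposition is lost in the limit}

\begin{lemma}\label{noloss}
The cycles $[\Psi_{d,s,a}]$ and $\sum_I[\Xi|_{X_I}]$ have the same class.
\end{lemma}

\begin{proof}
If $\Psi_{d,s,a}$ is not generically finite, no fiber of $\Xi$ has an isolated point, and both cycles are zero. So assume that it is generically finite. Then $3s+2a\le N_d+a$, and in particular $3s\le N_d$.

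Let $\cW$ be the closure of the image of $\Xi$. Let $\eta:\cY\to\cW$ be its normalization in the function field of $\cX$, which is a finite morphism. Comparing the fibers of $\cW$ at $\tau=1$ and $\tau=0$, we see that $[\Psi_{d,s,a}]$ has the same class as
\begin{equation}\label{limit}
\sum_E\ord_E(\tau)\,\eta_*[E],
\end{equation}
where $E$ runs over the components of the divisor $\tau=0$ in $\cY$.

Fix $E$. Let $\Bbbk$ be an algebraic closure of $\C(E)$, and embed the completion of $\cO_{\cY,E}$ in $R=\Bbbk[[\pi]]$ over $\C$. The coordinates of $\cX$ become elements of $K$. The forms $T^0,T'$ are integral, and $|\tau|<1$. As $\eta$ is finite,
\begin{equation}\label{full}
\trdeg(\bar T^0,\bar T',\bar Q)=3s+2a .
\end{equation}
We claim that all the coordinates of $\cX$ are integral.

\smallskip
\emph{Step 1: general position.} Write $(1:x:y)=(z_0:z_1:z_2)$. Let $G\subset\mathrm{GL}_3(\C)$ be the connected group which fixes the coordinate function $z_2$. It preserves the line $y=0$ and the subspace $T'=0$ of $V_d$. So an element of $G$ acts on $V_d$ by $(T^0,T')\mapsto(AT^0+BT',CT')$. After scaling, the action becomes $(AT^0+\tau BT',CT')$, which extends to $\tau=0$.

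Hence $G$ acts on $\cW$. It also acts birationally on $\cX$, compatibly with $\Xi$, by moving the weighted points. So it acts on $\cY$. Being connected, it preserves $E$ and the valuation $\ord_E$. This has two consequences.

First, $x_i,y_i,x'_j\in R$. Otherwise the reduction of one of the points would lie on the line $z_0=0$. It would then lie on all the $G$-translates of this line, and these have no common point.

Secondly, put
\[
f_0=\frac1\tau\Big(\sum_i\frac{u_i}{x-x_i}+\sum_j\frac{u'_j}{x-x'_j}\Big),\qquad
f_k=\sum_i\frac{v_iy_i^{k-1}}{x-x_i}\quad(1\le k\le d).
\]
The shears $x\mapsto x+\gamma y$ belong to $G$. So $|\sum_iv_i(x_i+\gamma y_i)^m|=|\sum_iv_ix_i^m|$ for all $\gamma\in\C$ and all $m$. Expanding in $\gamma$ gives $|\sum_iv_ix_i^{m-k}y_i^k|\le|\sum_iv_ix_i^m|$ for $k\le m$. By Lemma \ref{denom}, $|f_1|=\max_{k\ge1}|f_k|$.

\smallskip
\emph{Step 2: $f_1,\dots,f_d$ are integral.} Otherwise Proposition \ref{proper} applies to $T'$, in degree $d-1$, and gives $\trdeg\bar T'\le3s-d-2$. The pair $(\bar T^0,\bar Q)$ adds at most $d+1+a$. The total is at most $3s+a-1$, which contradicts \eqref{full}.

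\smallskip
\emph{Step 3: $\tau f_0$ is integral and the $\bar x_i,\bar x'_j$ are all distinct.} Define $\theta\in\Bbbk(x)$ as follows. If $|\tau f_0|\le1$, put $\theta=\overline{\tau f_0}$ and $\lambda=\tau^{-1}$. Otherwise choose $\lambda\in K$ with $|\lambda|=|f_0|$ and put $\theta=\overline{f_0/\lambda}$. In both cases $|\lambda|>1$.

Let $S\subset\Bbbk$ be the set of values of the $\bar x_i$ and $\bar x'_j$. For $\xi\in S$, let $s_\xi$ and $a_\xi$ be the numbers of the $\bar x_i$ and of the $\bar x'_j$ which equal $\xi$. Let $b_\xi\ge0$ be the pole order of $\theta$ at $\xi$. Let $\ell_\xi$ and $\ell'_\xi$ be the McMillan degrees at $\xi$ of $(\bar f_1,\dots,\bar f_d)$ and $(\bar f_2,\dots,\bar f_d)$. Then
\begin{equation}\label{local}
\ell_\xi\le s_\xi,\qquad \ell'_\xi+b_\xi\le s_\xi+a_\xi .
\end{equation}
The first inequality is Lemma \ref{denom} for $(f_1,\dots,f_d)$. For the second, apply that lemma to $(f_0,\dots,f_d)$ and all $s+a$ points. A minor of $H(f_0,\dots,f_d)$ which uses the first row and column equals $f_0\Delta$ plus an integral element, where $\Delta$ can be any minor of $H(f_2,\dots,f_d)$. After division by $\lambda$ it reduces to $\theta\bar\Delta$, which thus has pole order at most $s_\xi+a_\xi$. This proves the second inequality if $b_\xi>0$. If $b_\xi=0$, it follows from $\ell'_\xi\le\ell_\xi$.

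The functions $\bar f_k$ and $\theta$ vanish at infinity, so they are the sums of their polar parts at the points of $S$. Hence $S$ and the polar parts of $\bar f_1,\dots,\bar f_d$ determine $(\bar T',\bar Q)$. By Lemma \ref{polar} and \eqref{local}, these data have transcendence degree at most
\[
\sum_{\xi\in S}(1+\ell_\xi+\ell'_\xi)\le|S|+2s+a-\sum_\xi b_\xi,\qquad\text{where } |S|\le s+a .
\]
The coordinates of $T^0$ are the coefficients of $x^{-1},\dots,x^{-d-1}$ in $\tau f_0$. Suppose that $|\tau f_0|>1$. As $T^0$ is integral, $\theta\ne0$ then vanishes to order at least $d+2$ at infinity, so $\sum b_\xi\ge d+2$. But $\bar T^0$ has only $d+1$ coordinates, and this contradicts \eqref{full}.

So $\tau f_0$ is integral. Then $\bar T^0$ is determined by $\theta$, and adds at most $\sum b_\xi$ to the transcendence degree. Now \eqref{full} forces $|S|=s+a$.

\smallskip
\emph{Step 4: conclusion.} The functions $\tau f_0$ and $f_1$ are integral, and their poles have distinct reductions. So their residues $u_i,u'_j,v_i$ are integral, which proves the claim.

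The valuation $\ord_E$ thus has a center on $\cX$, contained in the fiber $\tau=0$. By \eqref{full}, this center is a component $X_I$ on which $\Xi$ is generically finite. The ring $\cO_{\cY,E}$ dominates the discrete valuation ring $\cO_{\cX,X_I}$ and has the same fraction field, so the two are equal. It follows that $\ord_E(\tau)=1$ and $\eta_*[E]=[\Xi|_{X_I}]$.

Conversely, let $\Xi$ be generically finite on $X_I$. As $\eta$ is finite, the valuation of $X_I$ has a center on $\cY$. This center has dimension $3s+2a$, so it is one of the divisors $E$. Therefore \eqref{limit} equals $\sum_I[\Xi|_{X_I}]$.
\end{proof}

\subsection{Proof of the formulas}

\begin{proof}[Proof of Theorem \ref{main}]
Start from $\omega_{d,r,0}$ and apply Proposition \ref{recursion} $d$ times. In degree $j$, write $r_j$ for the number of points on the line and $h_j$ for the corresponding variable. The step from degree $j$ to degree $j-1$ requires $c_j\ge0$, multiplies by $(t+h_{j-1}+h_j)^{c_j}$, and takes the coefficient of $h_{j-1}^{r_{j-1}}$. In degree $0$, the class vanishes unless no free point is left and $r_0\le1$, and then it is $(t+h_0)^{c_0}$. Setting $t=1$ gives \eqref{formula}.
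\end{proof}

\begin{proof}[Proof of Corollary \ref{perfect}]
Here $\sum c_j=N_d-2r=\sum r_j$. So only the product $\prod_j(h_{j-1}+h_j)^{c_j}$ contributes to \eqref{formula}. Let $h_{j-1}^{\beta_{j-1}}h_j^{\alpha_j}$ be the monomial chosen in its $j$th factor. Then $r_j=\alpha_j+\beta_j$ and $c_j=\beta_{j-1}+\alpha_j$, which gives \eqref{binomial}. The growth estimate is proved in Appendix \ref{growth}.
\end{proof}

\section{Initial points and examples}\label{examples}

\subsection{Choice of the initial points}

Let $3r=N_d$ and $T\in V_d$. For $0\le j\le d$, let $T_j\in B_j$ be the binary form $P\mapsto T(y^{d-j}P)$. Fix an admissible sequence $(r_j)$. Consider the bilinear system in polynomials $q_j\in\PP(\C[x]_{\le r_j})$, with $q_{-1}=q_d=1$:
\begin{equation}\label{bilinear}
T_j(q_{j-1}q_j\,x^m)=0\qquad(0\le j\le d,\ 0\le m<c_j).
\end{equation}
It says that $q_{j-1}q_j$ lies in the kernel of a Hankel matrix of $T_j$.

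Split the indices $1,\dots,r$ into groups of sizes $r_0,\dots,r_{d-1}$, and put $k_i=d-1-j$ for $i$ in group $j$. Consider the homotopy
\begin{equation}\label{homotopy}
\sum_{i=1}^r\tau^{(k-k_i)(k-k_i-1)/2}\,w_ix_i^my_i^k=T(x^my^k)\qquad(m+k\le d).
\end{equation}
At $\tau=1$ this is the decomposition problem for $T$. At $\tau=0$ it reads $T_j=\sum_iw_iy_i^{d-j}\ev_{x_i}$, where $i$ runs over the groups $j-1$ and $j$. A solution of \eqref{bilinear} gives a solution at $\tau=0$ as follows. The $x_i$ of group $j$ are the roots of $q_j$. Vandermonde systems then give $w_iy_i^{k_i}$ and $w_iy_i^{k_i+1}$, and hence $w_i$ and $y_i$.

\begin{proposition}\label{start}
For general $T$, the solutions of the systems \eqref{bilinear} give in total $\delta(d,r)$ regular solutions of the systems \eqref{homotopy} at $\tau=0$. Continue them along a path from $0$ to $1$ which, after leaving $0$, avoids a certain finite set. The end points are the decompositions of $T$, and each is reached exactly once.
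\end{proposition}

\begin{proof}
The pairs $(T,(q_j))$ which satisfy \eqref{bilinear} form a vector bundle of rank $2r$ over $\prod\PP^{r_j}$. Its total space is irreducible of dimension $N_d$. Its general fiber over $V_d$ is reduced, and the number of its points is the B\'ezout number of \eqref{bilinear}, which is the term of $(r_j)$ in \eqref{formula}. This fiber lies in the dense open set where the roots are finite and distinct and the $2r$ Vandermonde coefficients are non-zero. There the $(w_i,x_i,y_i)$ are local coordinates. With Theorem \ref{main}, this proves the first claim.

For $\tau\ne0$, the substitution $(w_i,x_i,y_i)\mapsto(\tau^{k_i(k_i+1)/2}w_i,\,x_i,\,\tau^{-k_i}y_i)$ turns a solution of \eqref{homotopy} into a decomposition of the form $T^\tau$ given by
\[
T^\tau(x^my^k)=\tau^{-k(k-1)/2}\,T(x^my^k).
\]
For small $\tau$ we obtain $\delta(d,r)$ decompositions of $T^\tau$. They are distinct, because the orders and leading coefficients in $\tau$ recover the $k_i$ and the initial point. Over a dense open subset of $V_d$, the decompositions form an unramified covering of degree $\delta(d,r)$. This subset contains $T^1=T$, and so it contains $T^\tau$ for all but finitely many $\tau$. Lifting the path proves the second claim.
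\end{proof}

\subsection{Examples}

\begin{example}
For $d=5$ and $r=7$, the only non-zero term of \eqref{formula} is that of $(1,0,2,1,3)$, and it equals $1$. This is Hilbert's theorem. For $d=7$, the sequences $(1,0,2,1,2,2,4)$ and $(1,0,2,1,3,0,5)$ contribute $4$ and $1$. For $d=8$, the sequences $(1,0,2,1,2,2,2,5)$ and $(1,0,2,1,2,3,1,5)$ contribute $12$ and $4$. For $d=2,4$ the sum \eqref{binomial} is empty, which recovers the two defective cases.
\end{example}

Summing over one index $j$ at a time evaluates the formulas in time polynomial in $d$. The values in Table \ref{values} were obtained in this way, by hand. The first five agree with the classical and numerical results recalled in the introduction.

\begin{table}[ht]
\centering
\caption{Number of minimal decompositions of a general ternary form.}\label{values}
\medskip
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$d$&5&7&8&10&11&13&14\\\hline
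$r$&7&12&15&22&26&35&40\\\hline
$\delta(d,r)$&1&5&16&320&2016&158697&1991856\\\hline
\end{tabular}
\end{table}

\begin{example}
When $3\mid d$, the last proper secant variety is a hypersurface. Formula \eqref{formula} gives $\delta(3,3)=4$, the degree of the Aronhold invariant. It gives $\delta(6,9)=20$, twice the degree of the catalecticant determinant of sextics, in agreement with the exception in \cite{COV}. The next value is $\delta(9,18)=1292$.
\end{example}

\section{Conclusion}\label{conclusion}

We have computed the number of Waring decompositions of a general ternary form and the degrees of all the secant varieties of the Veronese surfaces. The same degeneration reduces the choice of initial points at the generic rank to bilinear Hankel systems.

Two questions remain open. The first is the exact asymptotics. For $3r=N_d$, the behavior of Lehn's generating function at infinity suggests
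\[
\delta(d,r)\sim3^5\,2^r\Big(\frac{1+\sqrt3}2\Big)^{-3d-18}.
\]
This agrees with Table \ref{values} to within $0.02\%$ for $d=13,14$, but we have not proved it. The second is the case of four or more variables. The degeneration of Section \ref{count} still makes sense there, but our proof of Proposition \ref{proper} is specific to the plane.

\appendix
\section{Computation details}\label{details}

\subsection{End of the proof of Proposition \ref{proper}}\label{arith}

Recall that $\rho,\nu,e\ge1$, that $d+2=e+2\rho$, and that $c=\rho(\rho+1)+\nu e\le s$. We have
\[
\dim U\ge\sum_{k=0}^{d-2\rho}(d-2\nu+1-k)=(e-1)\Big(\frac e2+2\rho-2\nu\Big).
\]
Hence $N_d-\dim U\le2\rho^2+\rho+2\nu(e-1)$. Put $\gamma=h^0(\cE_\rho(\nu))-1$. The right-hand side of \eqref{dimcount} is then at most
\[
3s-\rho^2-2\rho-\nu(e+2)+\gamma .
\]
Since $d+3=e+2\rho+1$, it suffices to show that
\begin{equation}\label{need}
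\gamma\le\rho^2-1+(\nu-1)e+2\nu .
\end{equation}

If $\nu\le\rho$, then $\gamma=\nu(\nu+3)/2\le\nu^2-1+2\nu$, and \eqref{need} follows.

Let $\nu>\rho$. Then
\[
\rho(d+3-\rho)\le c\le s\le\frac{(d+2)(d+3)}6<\frac29(d+3)^2 .
\]
As $\rho\le(d+1)/2$, this forces $3\rho<d+3$, that is, $\rho\le e$. When $\nu$ increases from $\rho$ in unit steps, $\gamma$ increases by $\rho+1$ at each step, and the right-hand side of \eqref{need} increases by $e+2$. So \eqref{need} follows from the case $\nu=\rho$.\qed

\subsection{The growth estimate in Corollary \ref{perfect}}\label{growth}

Let $3r=N_d$, so that $r=d^2/6+O(d)$. Since $\sum c_j=r$, formula \eqref{binomial} can be written
\[
2^{-r}\delta(d,r)=\sum\prod_{j=0}^dp_j,\qquad p_j=\binom{\beta_{j-1}+\alpha_j}{\alpha_j}2^{-\beta_{j-1}-\alpha_j}.
\]

The integers $\alpha_0,\dots,\alpha_j$ determine $\beta_j$. Also $\sum_{\alpha\ge0}\binom{\beta+\alpha}{\alpha}2^{-\beta-\alpha}=2$ for every $\beta\ge0$. Hence $\delta(d,r)\le2^{r+d+1}$.

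For the lower bound, put $m_j=\alpha_j+2\beta_j$. Then $m_{-1}=0$, $m_{d-1}=d+1$, and for $0\le j<d$,
\[
3\alpha_j=2(j+1)-2m_{j-1}-m_j,\qquad3\beta_j=2m_j+m_{j-1}-(j+1).
\]
Conversely, a sequence $(m_j)$ with these end values gives a term of the sum if $m_j\equiv-N_j\pmod3$ for all $j$ and the right-hand sides are non-negative.

Fix a large constant $j_0$, and let $d>j_0+2$. Within the required congruence classes, choose:
\begin{itemize}
\item $(m_0,\dots,m_8)=(2,0,3,2,3,3,2,3,3)$;
\item one value $m_j$ within $3/2$ of $(j+1)/2$, for $9\le j<j_0$;
\item any value $m_j\in[\,j/2-\sqrt j,\ j/2\,]$, for $j_0\le j\le d-2$.
\end{itemize}
The displayed formulas show that all $\alpha_j,\beta_j$ are non-negative. For $j=d-1$ this uses $m_{d-2}\le(d-2)/2$.

For $j_0<j\le d-2$, both $\beta_{j-1}$ and $\alpha_j$ equal $j/6+O(\sqrt j)$. By Stirling's formula, $p_j\ge\kappa/\sqrt j$ for an absolute constant $\kappa>0$. There are also at least $\sqrt j/4$ choices for $m_j$. The remaining factors are $O(1)$ in number, and each is at least $2^{-d-1}$. Therefore $2^{-r}\delta(d,r)\ge2^{-O(d)}$.\qed

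\end{document}
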